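# How Low Can an Old Dynamics Go? The Exact Noise Floor of BNN Dynamics in Zero-sum Games, and How to Remove It

Claude

*Autonomous unpublished manuscript*

## Abstract

The Brown–von Neumann–Nash (BNN) dynamics converges in zero-sum games without regularization, but payoff noise keeps it away from equilibrium. For noise of variance at most $\sigma^2$, Zhang and Stella bounded its squared-regret potential by $O(t^{-2/3})+O(\sigma)$. We determine the true order of both terms. The same recursion attains $O\big(t^{-1}+(\sigma^2\log(1/\sigma))^{2/3}\big)$, and neither term can be improved, including the logarithm. For i.i.d. noise the floor is $\Theta(\sigma^2)$. The proof rests on the fact that noise biases an action mainly while its advantage is near zero, and an advantage can reverse direction only boundedly often per unit of time. We then give an optimistic BNN update, still free of regularization, whose squared exploitability is $O(t^{-2}+\sigma t^{-1/2})$ in both normal-form and extensive-form games. It has no noise floor.

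**Keywords:** multi-agent learning; evolutionary dynamics; stochastic approximation; last-iterate convergence

## 1 Introduction

Agents who learn while they play need their current strategies to be good. In zero-sum games with noisy feedback, such last-iterate guarantees usually come from pulling the players towards a reference policy. Zhang and Stella [1] proposed the BNN dynamics as an alternative that needs no such policy.

Their guarantees concern the potential $\Gamma$, half the sum of the squared positive advantages. Their Theorem 1 states that $\limsup_t\Gamma(\pi_t)=O(\sigma)$ almost surely, and their Theorem 2 that this level is approached at rate $t^{-2/3}$. Their Theorem 3 places the rest points of the biased dynamics much lower, at $\Gamma=O(\sigma^2)$. This leaves open where the iterates actually settle.

An informal example shows why neither $\sigma$ nor $\sigma^2$ is the general answer. In biased Matching Pennies, the players circle the equilibrium. At distance $\rho$, one revolution dissipates potential of order $\rho^3$. Noise can inflate the positive part of an advantage $a$ by about $\sigma^2/(|a|+\sigma)$, so one passage of $a$ through zero exchanges potential of order $\sigma^2\log(\rho/\sigma)$. If the noise law never changes, upward and downward passages nearly cancel. If it depends on the strategies, they need not, and the balance is reached at $\rho^3\approx\sigma^2\log(1/\sigma)$.

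We prove that this example is the worst case. Our contributions are as follows.

1. **The exact floor and rate.** For the recursion of [1], the floor is $O((\sigma^2\log(1/\sigma))^{2/3})$, and suitable steps reach it at rate $O(1/t)$ (Theorems 1 and 2). We give matching lower bounds for both (Theorem 3).
2. **The exact floor for i.i.d. noise.** It is $\Theta(\sigma^2)$ (Theorem 4).
3. **Acceleration without a floor.** One step of optimism improves the noiseless rate of the squared exploitability to $O(t^{-2})$. With batched observations, the iterates converge to the Nash set under noise. This holds in normal-form and extensive-form games (Theorem 5).

### 1.1 Related Work

The dynamics and its potential originate with Brown and von Neumann [2]. Von Neumann [3] later gave a related discrete method for exact payoffs. Power versions of BNN, excess payoff dynamics, and convergence in stable games are developed in [4, 5]. We know of no bound on the noise floor of BNN other than that of [1].

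Other algorithms do converge exactly under noise. Kim and Alacaoglu [6] obtain an anytime gap of order $t^{-1/4}$ by anchoring, and Fiegel et al. [7] obtain that exponent under bandit feedback by regularization. With exact feedback, optimistic gradient descent has worst-case gap of order $t^{-1/2}$ [8]. Cai et al. [9] reach $O(\log d/t)$ for $d$ actions by playing running averages. Theorem 5 matches the exponents of [6] and [9]; it does not improve them. Its novelty is that a single BNN update attains both, with a constant step, no anchor, and no schedule of averaging weights.

Several of our tools have precedents. Uniform bounds on switchings of piecewise analytic systems are due to Sussmann [10] and Shen [11]. Lemma 3 is a bound of this kind, which we prove directly in the form we need, by an argument in the spirit of the Rolle theorem for curves [12]. Section 4 uses the analysis of optimism from [13] and the cone over the sequence-form polytope from [14]. The idea of batching observations and absorbing their errors at second order appears in [9].

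## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $[z]_+$ for the coordinatewise positive part.

### 2.1 Normal-form Games

The players have action sets $A_1,A_2$, with $n=|A_1|+|A_2|$. Player 1 has a payoff matrix $U$ with entries in $[-u_{\max},u_{\max}]$, and player 2 receives the negative. A profile is a point $\pi=(\pi_1,\pi_2)$ of $\Pi=\Delta(A_1)\times\Delta(A_2)\subset\mathbb R^n$. Its payoff vector is $u(\pi)=(U\pi_2,-U^\top\pi_1)$. The subscript $i$ selects a player's block, and $b$ selects a single action.

The advantage of $b\in A_i$ is $a_b=u_b-\langle\pi_i,u_i\rangle$. Put
$$r=[a]_+,\qquad \Gamma=\tfrac12|r|^2,\qquad \mathrm{NashConv}=\sum_i\max_{b\in A_i}a_b .$$
Thus $\Gamma$ is the potential of [1], summed over both players, and $\frac14\mathrm{NashConv}^2\le\Gamma\le\frac n2\mathrm{NashConv}^2$.

### 2.2 Extensive-form Games

For games with perfect recall we use the sequence form [15]. A strategy is a vector $x\ge0$ indexed by the player's own action sequences. It satisfies $x_\emptyset=1$ and $\sum_b x_{(I,b)}=x_{\mathrm{par}(I)}$ at each information set $I$, where $\mathrm{par}(I)$ is the sequence leading to $I$.

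These vectors form polytopes $X^1,X^2$, and player 1 receives $\langle x^1,Ux^2\rangle$ for a matrix $U$. NashConv is again the sum of the two gains from best responding.

### 2.3 BNN Dynamics

Define the matrix $B=B(\pi)$ by $(Bz)_i=z_i-(\mathbf 1^\top z_i)\pi_i$. Then $a=B^\top u$, and the BNN dynamics is $\dot\pi=Br$.

Let $M=B^\top(Du)B$. Differentiating $a$, and using that $Du$ is skew-symmetric, gives for all $z\in\mathbb R^n$ and $b\in A_i$
$$(Da\,Bz)_b=(Mz)_b-\langle z_i,a_i\rangle,\qquad \langle z,Mz\rangle\le0. \tag{1}$$
The second relation is an equality, but we need only the inequality.

### 2.4 Noisy Feedback

In round $t$ the players observe their blocks of $u(\pi_t)+\xi_t$. Let $\mathbb E_t$ denote expectation given the history before this observation.

**Assumption 1.** For all $t$ and $b$, $\mathbb E_t\xi_{t,b}=0$ and $\mathbb E_t\xi_{t,b}^2\le\sigma^2$.

This is the assumption of [1] with the conditioning made explicit. Theorem 4 treats its narrower reading, in which the $\xi_t$ are i.i.d.

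## 3 BNN Dynamics under Noisy Feedback

In this section $0<\sigma\le1/e$ and $\ell=\log(1/\sigma)$. Unless stated otherwise, $c,C>0$ depend only on $n$ and $u_{\max}$, and may change between lines. They involve no condition number of the game. Our proof gives constants at least exponential in $n$, so sharpness refers to $\sigma$ and $t$. All proofs are in the Appendix.

### 3.1 Discrete Update and Localized Bias

With deterministic steps $\eta_t>0$, the recursion is
$$\pi_{t+1}=\mathrm{Proj}_\Pi\big(\pi_t+\eta_tB_t[a_t+B_t^\top\xi_t]_+\big), \tag{2}$$
where $B_t=B(\pi_t)$, and likewise for $a_t,r_t,M_t$. This is the update of [1]. The Euclidean projection only specifies what happens if a step would leave $\Pi$.

Let $w_t=[a_t+B_t^\top\xi_t]_+-r_t$, and let $\delta_t=\mathbb E_tw_t$ be the bias. The analysis in [1] bounds the bias uniformly by $O(\sigma)$. It is much smaller when the advantage is far from zero.

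**Lemma 1.** For every action $b$,
$$0\le\delta_{t,b}\le\frac{2\sigma^2}{|a_{t,b}|+2\sigma}.$$

The next lemma identifies the only term through which the bias can do significant harm.

**Lemma 2.** If $\eta_t\le c$, then
$$\Gamma(\pi_{t+1})\le\Gamma(\pi_t)+\eta_t\Big(-c|r_t|^3+\sum_b\delta_{t,b}\,|(M_tr_t)_b|+\zeta_t\Big)+C\big(\eta_t\sigma^2+\eta_t^4+\eta_t^2|\xi_t|^2\big),$$
where $\mathbb E_t\zeta_t=0$ and $\mathbb E_t\zeta_t^2\le C\sigma^2$.

By (1), $(Mr)_b$ is the velocity of $a_b$ to leading order. The harmful term therefore accumulates like $\sigma^2\int|da_b|/(|a_b|+\sigma)$. To bound this integral, we must limit how often $a_b$ turns around.

**Lemma 3.** Let $M$ be any $n\times n$ matrix of norm at most $L$, and let $\dot z=M[z]_+$ on $[0,1]$. For each $b$, the interval splits into at most $N(n,L)$ subintervals on which $z_b$ is monotone.

### 3.2 Convergence Results

We apply Lemma 3 to groups of rounds. For a small constant $\tau_0>0$, a *block* is a run of rounds $s\le t<s'$ whose steps sum to a number in $[\tau_0,2\tau_0]$.

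**Lemma 4.** There is $\tau_0=\tau_0(n,u_{\max})$ with the following property. For a block, let $Z=\sum_t\eta_t|\xi_t|$ and $\bar\eta=\max_t\eta_t$. Then, almost surely,
$$\Gamma(\pi_{s'})\le\Gamma(\pi_s)-c\,\Gamma(\pi_s)^{3/2}+C\big(\sigma\ell(\sigma+Z)+Z^2+\bar\eta^3\big)+\sum_t\eta_t\zeta_t .$$
Moreover, $\Gamma(\pi_t)\le C(\Gamma(\pi_s)+Z^2)$ throughout the block.

Since $Z$ has size $O(\sigma)$, the noise adds only $O(\sigma^2\ell)$ per block. This yields our main result.

**Theorem 1 (Noise floor).** Under Assumption 1, if $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, then
$$\limsup_{t\to\infty}\Gamma(\pi_t)\le C\big(\sigma^2\log(1/\sigma)\big)^{2/3}\qquad\text{almost surely.}$$

**Theorem 2 (Rate).** Under Assumption 1, let $\eta_t=c_1(t+t_0)^{-1/2}$ with $c_1>0$ and $t_0\ge1$. Then for all $t\ge1$,
$$\mathbb E\,\Gamma(\pi_t)\le C\Big(\frac1t+\big(\sigma^2\log(1/\sigma)\big)^{2/3}\Big),$$
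where $C$ also depends on $c_1$ and $t_0$.

The proofs use only (1) and the Lipschitz continuity of $Du$. Both theorems therefore extend to stable games [5] with Lipschitz $Du$ and any number of players, with constants depending on $u$.

### 3.3 Tightness and the Role of the Noise Law

Both terms are necessary already with two actions per player.

**Theorem 3 (Lower bounds).**

(a) There is a $2\times2$ zero-sum game such that, for every sufficiently small $\sigma$, some bounded noise satisfying Assumption 1 has the following property. Start from the uniform profile, with $\eta_t=c_1(t+t_0)^{-\alpha}$ for any $c_1>0$ and $\alpha\in(0,1]$. With probability tending to one as $t_0\to\infty$,
$$\Gamma(\pi_t)\ge c\big(\sigma^2\log(1/\sigma)\big)^{2/3}\qquad\text{for all }t.$$
The noise law depends only on the current profile.

(b) In noiseless Matching Pennies, from any non-equilibrium start and with any step sizes, $\Gamma(\pi_t)\ge c/(t+1)$. Here $c$ depends only on the start.

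The dependence of the noise on the profile in (a) is essential.

**Theorem 4 (I.i.d. noise).** In the setting of Theorem 1, suppose that the $\xi_t$ are i.i.d. Then $\limsup_t\Gamma(\pi_t)\le C\sigma^2$ almost surely. In the game of Theorem 3(a), some such noise gives $\limsup_t\Gamma(\pi_t)\ge c\sigma^2$ almost surely.

## 4 Optimistic BNN Dynamics in Extensive-Form Games

By Theorem 3, further progress requires changing the update. We do so in a way that covers both game forms.

### 4.1 Regret Structure on the Strategy Cone

We do not build on the information-set dynamics of [1], because the dissipation identity in their Lemma 3 omits the effect of a player's own later decisions.

For example, let a lone player either stop with payoff $1/2$ or, with probability $p$, continue. She then chooses payoff $1$ with probability $q>1/2$, and payoff $0$ otherwise. The positive advantages are $r_1=(1-p)(q-\frac12)$ and $r_2=1-q$. Along their dynamics,
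$$\tfrac{d}{dt}\tfrac12(r_1^2+r_2^2)=-r_1^3-r_2^3+(1-p)r_1r_2^2,$$
whereas their identity contains only the first two terms.

We work instead with the whole strategy polytope $X$, either a simplex or a sequence-form polytope. Player indices are omitted when possible. Let $K=\{\lambda x:\lambda\ge0,\ x\in X\}$. Let $S$ be the linear functional equal to $1$ on $X$ given by $\mathbf 1^\top r$ or $r_\emptyset$, respectively. For $z$ in the span of $X$ and a payoff vector $w$, define
$$\|z\|=\min\{S(r)+S(r'):z=r-r',\ r,r'\in K\},\qquad \|w\|_*=\max_{x\in X}|\langle x,w\rangle| .$$
Then $\|r\|=S(r)$ on $K$, and $|\langle z,w\rangle|\le\|z\|\|w\|_*$. Scale payoffs so that $|\langle x^1,Ux^2\rangle|\le1$ on $X^1\times X^2$. This gives $\|Uz\|_*\le\|z\|$, and likewise for $U^\top$.

A *protocol* with parameters $\theta\in(0,1]$ and $\kappa\ge1$ is a continuous function $\phi:K\to\mathbb R$ that is homogeneous of degree two, is $1/\kappa$-strongly convex for $\|\cdot\|$, and satisfies
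$$\theta\|r\|^2\le2\phi(r)\le\|r\|^2 .$$
The regret vector at strategy $x$ and payoff vector $u$ is
$$r(x,u)=\arg\max_{r\in K}\big\{\langle r-S(r)x,\,u\rangle-\phi(r)\big\}. \tag{3}$$
On a simplex, $\phi=\frac12|r|^2$ gives $r=[a]_+$, which is the BNN rule. In general, $r(x,u)=0$ exactly when $x$ is a best response to $u$. Thus $\phi$ does not move the equilibria and involves no reference policy.

**Algorithm 1 (Optimistic BNN).** Each player starts at any $x_0\in X$, with $\tilde u_{-1}=0$. For $k=0,1,\dots$:

1. Play $x_k$ for $m_k$ rounds, and let $\bar u_k$ be the mean observed payoff vector.
2. Set $\tilde u_k=\bar u_k/\max\{1,\|\bar u_k\|_*\}$ and $\hat u_k=2\tilde u_k-\tilde u_{k-1}$.
3. Set $r_k=r(x_k,\hat u_k)$ and $x_{k+1}=x_k+\eta\,(r_k-S(r_k)x_k)$.

The players use the same $\eta$ and $m_k$, and each observes only her own payoffs.

### 4.2 Theoretical Results

Let both protocols have parameters $\theta,\kappa$. In this section constants depend only on $\theta$. Write $u_k^i$ for the true payoff vectors, and let
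$$\omega_k=\max_i\max_{j\in\{k-1,k\}}\|\tilde u_j^i-u_j^i\|_* .$$

**Lemma 5.** There is $c_0=c_0(\theta)>0$ such that, for $\eta=c_0/\kappa$ and arbitrary observations, the iterates are feasible. Moreover, there are quantities $L_k\le C$, for $k\ge1$, with
$$L_{k+1}\le L_k-\frac c\kappa[L_k]_+^{3/2}+C\kappa\,\omega_k^2,\qquad \mathrm{NashConv}(x_k)^2\le CL_k+C'\omega_k^2 .$$

Errors enter only through their squares, whether or not they are biased.

**Theorem 5.** Run Algorithm 1 with $\eta=c_0/\kappa$.

(a) If $m_k=1$ and $\mathbb E\|\bar u_k^i-u_k^i\|_*^2\le\nu^2$ for all $i,k$, then
$$\mathbb E\,\mathrm{NashConv}(x_k)^2\le C\big(\kappa^2/k^2+(\kappa\nu)^{4/3}\big).$$

(b) Suppose that $\mathbb E\|\bar u_k^i-u_k^i\|_*^2\le\nu^2/m_k$, and take $m_k=1+\lfloor\nu^2(k+1)^3/\kappa\rfloor$. The profile $x(t)$ played in round $t\ge1$ satisfies
$$\mathbb E\,\mathrm{NashConv}(x(t))^2\le C\Big(\frac{\kappa^2}{t^2}+\frac{\kappa^{3/2}\nu}{\sqrt t}\Big),$$
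and $\mathrm{NashConv}(x(t))\to0$ almost surely.

If $\nu$ is unknown, the same proof with $m_k=(k+1)^3$ gives almost sure convergence and a bound $O(t^{-1/2})$.

### 4.3 Algorithmic Implementation

Let $d$ bound the number of actions or sequences of each player. Let $Q$ bound $\|x\|_1$ on both polytopes; one plus the number of information sets suffices. Put $q=2+\log d$ and $p=q/(q-1)$.

**Lemma 6.**

(a) On a simplex, $\phi=\frac12\|r\|_p^2$ is a protocol with $\theta=e^{-2}$ and $\kappa=e^2(1+\log d)$. Under Assumption 1, one may take $\nu^2=d\sigma^2$.

(b) In sequence form, $\phi=\frac14r_\emptyset^2+\frac1{4Q^2}\|r\|_p^2$ is a protocol with $\theta=\frac12$ and $\kappa=8e^2Q^2(1+\log d)$. If counterfactual values are observed with noise satisfying Assumption 1, one may take $\nu^2=2Qd\sigma^2$.

In case (a), rule (3) is the power BNN rule $r=\|[\hat a]_+\|_q^{2-q}[\hat a]_+^{q-1}$, where $\hat a=\hat u-\langle x,\hat u\rangle\mathbf 1$ and $r=0$ if $[\hat a]_+=0$. In case (b), it is a strongly concave program in at most $d$ variables with linear constraints.

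## 5 Conclusion

The worst-case noise floor of the BNN recursion is $\Theta((\sigma^2\log(1/\sigma))^{2/3})$ in general and $\Theta(\sigma^2)$ for i.i.d. noise. Its best transient rate is $\Theta(1/t)$. Optimism accelerates the transient, and batching then removes the floor. The best dependence on $n$ in Theorem 1 remains open. So does the convergence of the original information-set dynamics of [1].

## Appendix: Theoretical Proofs

We use one elementary recursion several times.

**Lemma A.** Let $Y>0$, $\alpha,\beta\ge0$ and $0<\gamma\le1/(3\sqrt Y)$. Suppose that for $k\ge1$ we have $y_k\le Y$ and
$$y_{k+1}\le y_k-\gamma[y_k]_+^{3/2}+\gamma(\alpha^3/k^3+\beta^3).$$
Then $y_k\le b_k:=D^2/k^2+\beta^2$, where $D=\alpha+2/\gamma$.

*Proof.* We have $b_1\ge Y$. Assume $y_k\le b_k$. If $b_{k+1}\ge Y$, there is nothing to prove. Otherwise $b_k\le4b_{k+1}<4Y$. The map $y\mapsto y-\gamma[y]_+^{3/2}$ is nondecreasing up to $4Y$, and $b_k^{3/2}\ge D^3/k^3+\beta^3$. Hence
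$$y_{k+1}\le b_k-\gamma(D^3-\alpha^3)/k^3\le b_k-2D^2/k^3\le b_{k+1}.\qquad\square$$

### A.1 Proof of Lemma 1

The variable $\epsilon=(B_t^\top\xi_t)_b=\xi_{t,b}-\langle\pi_{t,i},\xi_{t,i}\rangle$ has conditional mean zero and second moment at most $4\sigma^2$. Write $a=a_{t,b}$. Since $[z]_+=(z+|z|)/2$, we have $\delta_{t,b}=\frac12(\mathbb E_t|a+\epsilon|-|a|)$. By Jensen's inequality, this lies between $0$ and
$$\tfrac12\big(\sqrt{a^2+4\sigma^2}-|a|\big)=\frac{2\sigma^2}{\sqrt{a^2+4\sigma^2}+|a|}\le\frac{2\sigma^2}{|a|+2\sigma}.\qquad\square$$

### A.2 Proof of Lemma 2

For small $\eta_t$, the point $\pi_t+\eta_tB_tr_t$ lies in $\Pi$. Also $|w_t|\le C|\xi_t|$. The projection in (2) can act only if $\eta_t\mathbf 1^\top(r_t+w_t)>1$, which requires $\eta_t|\xi_t|\ge c$. Thus
$$\pi_{t+1}=\pi_t+\eta_tB_t(r_t+w_t)+p_t,\qquad |p_t|\le C\min\{\eta_t|\xi_t|,\ \eta_t^2|\xi_t|^2\}. \tag{4}$$

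Drop the index $t$, and set $\zeta=\langle\nabla\Gamma,B(w-\delta)\rangle$. It has the stated moments. Since $\nabla\Gamma=(Da)^\top r$ is Lipschitz on $\Pi$, the increment of $\Gamma$ is at most
$$\eta\langle\nabla\Gamma,B(r+\delta)\rangle+\eta\zeta+C\eta^2(|r|^2+|\xi|^2).$$
By (1),
$$\langle\nabla\Gamma,B(r+\delta)\rangle=\langle r,M(r+\delta)\rangle-\sum_i(\mathbf 1^\top r_i)\big(|r_i|^2+\langle\delta_i,a_i\rangle\big).$$

Lemma 1 gives $\delta_b\le\sigma$ and $\delta_b|a_b|\le2\sigma^2$. By (1) with $z=r+\delta$, the first term on the right is at most
$$-\langle\delta,M(r+\delta)\rangle\le\sum_b\delta_b|(Mr)_b|+C\sigma^2 .$$
The remaining part is at most $-c|r|^3+C\sigma^2$. Finally, Young's inequality gives $C\eta^2|r|^2\le\frac c2\eta|r|^3+C'\eta^4$. $\square$

### A.3 Proof of Lemma 3

In this proof $\|\cdot\|$ is the maximum norm. After subdividing and rescaling time, we may assume $\|M\|\le\epsilon:=16^{-n}$. "Few" means bounded in terms of $n$.

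Call a curve $Y$ *$\lambda$-dominated* on an interval if one fixed coordinate $b$ and one fixed sign satisfy $\pm Y_b\ge\lambda\|Y\|$ throughout it.

**Step 1.** *Let $Y$ be $C^1$ on a compact interval, and let $\dot Y$ be $\lambda$-dominated, with $0<\lambda\le1$. Then the interval splits into $O(1/\lambda)$ pieces on which $Y$ is $\lambda/4$-dominated.*

Say $\dot Y_b\ge\lambda\|\dot Y\|$. Let $\|Y\|$ attain its minimum $m$ at $\tau_*$. The function $v=Y_b-Y_b(\tau_*)$ is nondecreasing, and
$$\|Y(\tau)-Y(\tau')\|\le|v(\tau)-v(\tau')|/\lambda .$$
On the interval $\{v\ge2m\}$ we have $Y_b\ge v/2$ and $\|Y\|\le m+v/\lambda\le2v/\lambda$, as required. The interval $\{v\le-2m\}$ is symmetric.

If $m>0$, cut the rest into at most $\lceil16/\lambda\rceil$ intervals on which $Y$ varies by at most $m/4$. On each, a coordinate of largest modulus at one point makes $Y$ $3/5$-dominated.

**Step 2.** *Let $y_0,\dots,y_{n-1}$ be $C^1$ vector curves on a compact subinterval of $[0,1]$, and put $Y^j=(y_0,\dots,y_j)$. Suppose that*
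$$\|\dot y_j-y_{j+1}\|\le\epsilon\|y_0\|\quad(j<n-1),\qquad\|\dot Y^{n-1}\|\le C_n\|Y^{n-1}\|.$$
*Then the interval splits into few pieces, on each of which some coordinate of $y_0$ has constant weak sign.*

We show by downward induction that $Y^j$ is $16^{j-n}$-dominated on each of few pieces. For $j=n-1$, Gronwall's inequality shows that on intervals of length $c/C_n$ the curve moves by at most a quarter of its initial norm. This suffices.

Now let $Y^{j+1}$ be $\lambda$-dominated on a piece, with $\lambda=16^{j+1-n}\ge2\epsilon$. If the dominant coordinate belongs to $Y^j$, we are done. Otherwise it is some $y_{j+1,b}$, and
$$\pm\dot y_{j,b}\ge\tfrac\lambda2\|Y^{j+1}\|,\qquad\|\dot Y^j\|\le2\|Y^{j+1}\|.$$
So $\dot Y^j$ is $\lambda/4$-dominated, and Step 1 completes the induction.

**Step 3.** Suppose that on some interval all coordinates of $z$ outside a nonempty set $\mathcal B$ have constant weak sign. There $\dot z=\Lambda z+w$, where $\Lambda$ is $M$ with some columns replaced by zero, and $\|w\|\le\epsilon\|z_{\mathcal B}\|$.

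The curves $y_j=(\Lambda^jz)_{\mathcal B}$ satisfy the hypotheses of Step 2. The first holds because $\|\Lambda\|\le1$. The second follows from the Cayley–Hamilton theorem, since the characteristic polynomial of $\Lambda$ has coefficients bounded in terms of $n$. On each of few pieces, we can therefore remove one element from $\mathcal B$.

Start with all coordinates in $\mathcal B$ and repeat $n$ times. This gives few pieces, on each of which $\dot z=\Lambda z$ for a constant $\Lambda$. Apply Step 2 once more, to the scalars $y_j=(\Lambda^{j+1}z)_b$. It gives few pieces on which $y_0=\dot z_b$ has constant weak sign. $\square$

### A.4 Proof of Lemma 4

**Motion within the block.** Let $R=|r_s|$ and $\Delta=\max_{s\le t\le s'}|\pi_t-\pi_s|$. By (4) and the Lipschitz continuity of $r$, we have $\Delta\le C\tau_0(R+\Delta)+CZ$. For small enough $\tau_0\le1/2$, this gives
$$\Delta\le C(R+Z),\qquad|r_t-r_s|\le R/2+CZ. \tag{5}$$
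The last claim of the lemma follows. Since $R$ is bounded, (5) also gives $R\le2|r_t|+C\min\{Z,1\}$, and hence
$$\sum_t\eta_t|r_t|^3\ge cR^3-CZ^2. \tag{6}$$

**Comparison with a piecewise linear flow.** By (1), (4) and Taylor's formula,
$$a_{t+1}=a_t+\eta_tM_tr_t+O\big(\eta_t|r_t|^2+\eta_t|\xi_t|\big).$$
By (5) and boundedness,
$$|(M_t-M_s)r_t|+|r_t|^2\le C\min\{1,R+Z\}^2\le C(R^2+Z).$$
Thus $a_t$ follows the Euler scheme for $\dot z=M_s[z]_+$, $z(0)=a_s$, with total perturbation $O(R^2+Z)$.

On $[0,1]$ we have $|z|\le C$ and $|\dot z|\le CR$. The local discretization errors therefore sum to $O(\bar\eta R)$. Put
$$\varepsilon=\sigma+Z+R^2+\bar\eta R,\qquad T_t=\sum_{s\le j<t}\eta_j .$$
The discrete Gronwall inequality gives
$$|a_t-z(\tau)|+|M_tr_t-\dot z(\tau)|\le C\varepsilon\qquad(T_t\le\tau\le T_{t+1}).$$

**The accumulated bias.** For the same $\tau$, Lemma 1 and $\varepsilon\ge\sigma$ give
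$$\delta_{t,b}\le\frac{2\sigma\varepsilon}{|a_{t,b}|+2\varepsilon}\le\frac{C\sigma\varepsilon}{|z_b(\tau)|+\varepsilon}.$$
On an interval where $z_b$ is monotone, $\int|\dot z_b|/(|z_b|+\varepsilon)\le2\log(1+C/\sigma)$. By Lemma 3,
$$\sum_t\eta_t\delta_{t,b}|(M_tr_t)_b|\le C\sigma\varepsilon\int_0^1\frac{|\dot z_b|+\varepsilon}{|z_b|+\varepsilon}\,d\tau\le C\sigma\ell\varepsilon. \tag{7}$$

**Summation.** Sum Lemma 2 over the block, using (6), (7) and $\sum_t\eta_t^2|\xi_t|^2\le Z^2$. The increment of $\Gamma$ is at most
$$-cR^3+C\sigma\ell(\sigma+Z+R^2+\bar\eta^2)+C(Z^2+\bar\eta^3)+\sum_t\eta_t\zeta_t .$$
By Young's inequality,
$$C\sigma\ell(R^2+\bar\eta^2)\le\tfrac c2R^3+\bar\eta^3+C'\sigma^3\ell^3 .$$
Since $\sigma\ell^2$ is bounded, the last term is $O(\sigma^2\ell)$. Finally, $R^2=2\Gamma(\pi_s)$. $\square$

### A.5 Proof of Theorems 1 and 2

Once $\eta_t\le\tau_0$ for all remaining $t$, divide the rounds into consecutive blocks. Let $\Gamma_k$ be the potential at the start of block $k$.

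For Theorem 1, the martingales $\sum_t\eta_t\zeta_t$ and $\sum_t\eta_t(|\xi_t|-\mathbb E_t|\xi_t|)$ are bounded in $L^2$, so they converge almost surely. Hence all sufficiently late blocks satisfy $Z\le C\sigma$ and $\bar\eta^3+|\sum_t\eta_t\zeta_t|\le\sigma^2$. For those blocks,
$$\Gamma_{k+1}\le\Gamma_k-c\,\Gamma_k^{3/2}+C\sigma^2\ell .$$
Lemma A, with a shifted index and a smaller $c$ if necessary, gives $\limsup_k\Gamma_k\le C(\sigma^2\ell)^{2/3}$. The last claim of Lemma 4 extends this to all rounds.

For Theorem 2, block $k$ consists of rounds with $t+1\asymp k^2$, so $\bar\eta\le C/k$. Minkowski's inequality gives $\mathbb EZ^2\le C\sigma^2$. By Lemma 4 and Jensen's inequality, $g_k=\mathbb E\Gamma_k$ satisfies
$$g_{k+1}\le g_k-cg_k^{3/2}+C(k^{-3}+\sigma^2\ell).$$
Lemma A gives $g_k\le C(k^{-2}+(\sigma^2\ell)^{2/3})$. Lemma 4 again covers the rounds inside a block. The rounds before the first block are absorbed into $C$. $\square$

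### A.6 Proof of Theorem 3

Give each player the actions $\pm1$, with means $x,y\in[-1,1]$. Player 1 receives $(x-x^*)y$, where $x^*\in\{0,\frac12\}$. Write $X=x-x^*$. Add noise $\pm\xi$ to the payoffs of player 1's actions $\pm1$, and none to player 2's.

With $F(x,y)=(1+x^2)y-2x|y|$, the update direction of $(x,y)$ is
$$\big(F(x,y+\xi),\ F(y,-X)\big).$$
The potential satisfies
$$2\Gamma=(|y|-xy)^2+(|X|+Xy)^2\ge c(X^2+y^2). \tag{8}$$
The inequality is clear near $X=y=0$. It follows elsewhere by compactness, since this point is the only zero of $\Gamma$.

**Part (a): the noise.** Take $x^*=\frac12$. Put $h=|y|+\sigma$ and $\chi=\min\{1,[-X]_+/\sigma\}$. Let $\xi$ take each of the values $\pm2h$ with probability $\chi\sigma^2/(8h^2)$, and let it be zero otherwise.

This noise is bounded, has mean zero, and has variance $\chi\sigma^2$. The function $G=\mathbb E|y+\xi|-|y|=\chi\sigma^2(2h-|y|)/(4h^2)$ is Lipschitz, and
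$$\chi\sigma^2/(4h)\le G\le\chi\sigma/2 .$$

**The mean flow.** Let $f(y)=\frac54y-|y|$ and $\rho^2=X^2+yf(y)$, so that $\rho^2\asymp X^2+y^2$. The mean flow is
$$\dot X=f(y)-2xG+O(\rho^2),\qquad\dot y=-X+O(\rho^2).$$
Since $G=0$ for $X\ge0$, for small $\rho$ we obtain
$$\tfrac d{d\tau}\rho^2=-4xXG+O(\rho^3)\ge|X|G-C\rho^3. \tag{9}$$

Set $\rho_*=(\lambda\sigma^2\ell)^{1/3}$, for a small constant $\lambda$ chosen below. For small $\sigma$ we have $\sigma^{2/3}\le\rho_*\le\sigma^{1/2}$. Start the mean flow with $\rho\in[2\rho_*,3\rho_*]$.

Compare it with the solution of $\dot{\bar X}=f(\bar y)$, $\dot{\bar y}=-\bar X$ from the same point. This system conserves $\rho$. It is harmonic with frequency $\frac12$ for $\bar y>0$ and frequency $\frac32$ for $\bar y<0$, so its period is $8\pi/3$. By Gronwall's inequality, the two solutions stay within $C\sigma$ of each other for one period.

During that period, the comparison solution covers the arc $\bar X<0$, $0\le\bar y\le\rho_*$. On this arc $\dot{\bar y}=-\bar X\ge\rho_*$. Hence $\chi=1$, $|X|\ge\dot{\bar y}/2$ and $h\le\bar y+C\sigma$ there. By (9), the increase of $\rho^2$ over the period is at least
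$$\frac{\sigma^2}8\int_0^{\rho_*}\frac{dv}{v+C\sigma}-C\rho_*^3\ge(c-C\lambda)\sigma^2\ell .$$
Fix $\lambda$ so that this is at least $\frac c2\sigma^2\ell$.

**The recursion.** For large $t_0$ the projection never acts, and the martingale increments are bounded by $C\eta_t$. Divide time into runs whose steps sum to between $1$ and $2$. Fix $\epsilon>0$. By the maximal Azuma inequality, the probability that a martingale partial sum exceeds $\epsilon$ in modulus within some run is at most $2\sum_t\exp(-c\epsilon^2/\eta_t)$. This tends to zero as $t_0\to\infty$.

Outside that event, Gronwall's inequality shows that from every round onward, the iterates follow the mean flow for one period with error $O_\sigma(\epsilon+\eta_0)$. Take $\epsilon$ small and $t_0$ large. Then:

- whenever $\rho_t\in[2\rho_*,3\rho_*]$, some later round has $\rho\ge\rho_t$, and $\rho\ge\rho_*$ in between;
- whenever $\rho_t>3\rho_*$, we have $\rho_{t+1}\ge2\rho_*$.

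Since $\rho_0=\frac12$, induction gives $\rho_t\ge\rho_*$ for all $t$. Now apply (8).

**Part (b).** Take $x^*=0$ and $\xi=0$. Let $z=(x,y)\ne0$, and let $H$ be the update direction. Direct calculation and (8) give
$$|\det(z,H)|=2\Gamma\ge c|z|^2,\qquad|\langle z,H\rangle|\le C|z|^3 .$$
The line $z+\mathbb RH$ has distance $|\det(z,H)|/|H|$ from the origin. Each point $z'$ on it therefore satisfies
$$\frac1{|z'|^2}\le\frac1{|z|^2}\Big(1+\frac{\langle z,H\rangle^2}{\det(z,H)^2}\Big)\le\frac1{|z|^2}+C .$$
If the projection acts, the new point lies on the boundary of the square and has norm at least $1$. Thus $|z_t|^{-2}\le|z_0|^{-2}+Ct$, and (8) finishes the proof. $\square$

### A.7 Proof of Theorem 4

We use the following standard result [16, Propositions 4.1 and 4.2, Theorem 5.7]. Consider a bounded stochastic approximation with a Lipschitz mean field, steps as in Theorem 1, martingale noise with bounded second moments, and summable additional errors. Its limit set is almost surely a compact invariant set of the mean flow.

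Put $\tilde a=a+B^\top\xi$ and $\bar r=\mathbb E[\tilde a]_+=r+\delta$. By (4), $\sum_t|p_t|<\infty$ almost surely, so the result applies with mean field $B\bar r$.

Define $\bar\Gamma=\frac12\mathbb E|[\tilde a]_+|^2$. It is $C^1$ by dominated convergence, and $\bar\Gamma\ge\Gamma$ by Jensen's inequality. For fixed $\xi$, formula (1) holds with $\tilde a$ in place of $a$. With $\tilde S_i=\mathbf 1^\top[\tilde a_i]_+$, the mean flow therefore satisfies
$$\tfrac d{d\tau}\bar\Gamma=\langle\bar r,M\bar r\rangle-\sum_i\mathbb E\big[\tilde S_i\langle\bar r_i,\tilde a_i\rangle\big].$$
Lemma 1 gives
$$\langle\bar r_i,\tilde a_i\rangle\ge|r_i|^2-C\sigma^2-C(|r|+\sigma)|\xi| .$$
Also $\mathbb E\tilde S_i\ge|r_i|$ and $0\le\tilde S_i\le C(|r|+|\xi|)$. Hence
$$\tfrac d{d\tau}\bar\Gamma\le-c|r|^3+C\sigma(|r|+\sigma)^2 .$$

At a maximizer of $\bar\Gamma$ on a compact invariant set, this derivative is zero. There $|r|\le C\sigma$, and so $\bar\Gamma\le C\sigma^2$. Thus $\Gamma\le C\sigma^2$ on the whole limit set.

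For the lower bound, use the game of A.6 with $x^*=\frac12$, and let $\xi=\pm\sigma$ with equal probabilities. In the box $|X|,|y|\le\sigma/4$, the mean flow has $\dot X=(1+x^2)y-2x\sigma<0$. The box contains no nonempty compact invariant set, so some limit point lies outside it. Apply (8). $\square$

### A.8 Proof of Lemma 5

Put $\mu=1/\kappa$ and $h_k=r_k-S(r_k)x_k$, so that $\|h_k\|\le2\|r_k\|$. Let $f_k$ be the objective in (3) at $(x_k,\hat u_k)$. Optimality along the ray through $r_k$ gives
$$\langle h_k,\hat u_k\rangle=2\phi(r_k). \tag{10}$$
As $\|\hat u_k\|_*\le3$, this implies $\|r_k\|\le6/\theta$. Thus $x_{k+1}\in X$ whenever $\eta\le\theta/6$.

Define the following bounded quantities, with sums over the two players:
$$R_k^2=\sum\|r_k\|^2,\qquad D_k^2=\sum\|r_k-r_{k-1}\|^2,\qquad P_k^2=\sum\|u_{k+1}-\hat u_k\|_*^2 .$$
Until $c_0$ is chosen, all constants are independent of it.

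**Prediction error.** We have $u^1_{k+1}-2u^1_k+u^1_{k-1}=\eta U(h^2_k-h^2_{k-1})$, and similarly for player 2. Moreover,
$$h_k-h_{k-1}=(r_k-r_{k-1})-S(r_k-r_{k-1})x_{k-1}-\eta S(r_k)h_{k-1}.$$
Its norm is at most $2D_k+2\eta R_k(R_k+D_k)$. Therefore
$$P_k\le C(\eta D_k+\eta^2R_k^2+\omega_k). \tag{11}$$

**Energy.** The game is zero-sum, so $\sum\langle h_k,u_{k+1}-u_k\rangle=0$. We may thus define
$$E_k=\sum\big(\langle h_k,u_k\rangle-\phi(r_k)\big)=\sum\big(\langle h_k,u_{k+1}\rangle-\phi(r_k)\big).$$

For one player, let $h'=r_{k+1}-S(r_{k+1})x_k$. Then
$$h_{k+1}=h'-\eta\|r_{k+1}\|h_k,\qquad\|h'-h_k\|\le2\|r_{k+1}-r_k\| .$$
Strong concavity gives $f_k(r_{k+1})\le f_k(r_k)-\frac\mu2\|r_{k+1}-r_k\|^2$. Consequently,
$$\begin{aligned}\langle h_{k+1},u_{k+1}\rangle-\phi(r_{k+1})\le{}&\langle h_k,u_{k+1}\rangle-\phi(r_k)-\tfrac\mu2\|r_{k+1}-r_k\|^2\\&+\langle h'-h_k,u_{k+1}-\hat u_k\rangle-\eta\|r_{k+1}\|\langle h_k,u_{k+1}\rangle .\end{aligned}$$

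By (10), $\langle h_k,u_{k+1}\rangle\ge\theta\|r_k\|^2-2\|r_k\|P_k$. Also $\|r_{k+1}\|$ differs from $\|r_k\|$ by at most $D_{k+1}$. Summing over the players and applying Young's inequality, we get
$$\begin{aligned}E_{k+1}&\le E_k-\tfrac\mu2D_{k+1}^2-\tfrac{\theta\eta}2R_k^3+CD_{k+1}(P_k+\eta R_k^2)+C\eta R_k^2P_k\\&\le E_k-\tfrac\mu4D_{k+1}^2-\tfrac{\theta\eta}2R_k^3+\tfrac C\mu(P_k^2+\eta^2R_k^4).\end{aligned}$$

Set $L_k=E_k+\frac\mu4D_k^2$. Insert (11) and $\eta=c_0\mu$. Since $R_k$ is bounded, a small enough $c_0$ gives
$$L_{k+1}\le L_k-\tfrac\mu8D_k^2-\tfrac{\theta\eta}4R_k^3+C\omega_k^2/\mu. \tag{12}$$

**Size of $L_k$.** By (10) and (11), decreasing $c_0$ if necessary,
$$\Big|E_k-\sum\phi(r_k)\Big|\le2R_kP_k\le\tfrac\theta4R_k^2+\tfrac\mu8D_k^2+C\omega_k^2 .$$
Hence
$$\tfrac\theta4R_k^2+\tfrac\mu8D_k^2-C\omega_k^2\le L_k\le R_k^2+\mu D_k^2+C\omega_k^2. \tag{13}$$
All terms are bounded, as $\omega_k\le2$. Thus $[L_k]_+^{3/2}\le C(R_k^3+\mu D_k^2+\omega_k^2)$. Together with (12), this proves the descent inequality.

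**Exploitability.** For $x\in X$ and $\lambda\ge0$,
$$\lambda\langle x-x_k,\hat u_k\rangle-\lambda^2/2\le f_k(\lambda x)\le f_k(r_k)=\phi(r_k)\le\|r_k\|^2/2 .$$
Optimizing over $\lambda$ gives $\langle x-x_k,\hat u_k\rangle\le\|r_k\|$. Since $\|u_k-\hat u_k\|_*\le P_k+2\eta R_k$, we obtain $\mathrm{NashConv}(x_k)\le C(R_k+P_k)$. Now use (11) and (13). $\square$

### A.9 Proof of Theorem 5

Since $\|u_k\|_*\le1$, the rescaling in Step 2 of Algorithm 1 at most doubles the observation error. By Lemma 5 and Jensen's inequality, $y_k=\mathbb EL_k$ satisfies
$$y_{k+1}\le y_k-\gamma[y_k]_+^{3/2}+C\gamma\kappa^2\,\mathbb E\omega_k^2,\qquad\gamma=c/\kappa .$$

In case (a), $\mathbb E\omega_k^2\le C\min\{1,\nu^2\}\le C(\kappa\nu)^{4/3}$. Apply Lemma A with $\alpha=0$ and $\beta^3=C\kappa^2\nu^2$, and then the NashConv bound of Lemma 5.

In case (b), $\mathbb E\omega_k^2\le C\kappa/k^3$. Lemma A with $\alpha=C\kappa$ and $\beta=0$, followed by Lemma 5, gives
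$$\mathbb E\,\mathrm{NashConv}(x_k)^2\le C\kappa^2/(k+1)^2 .$$
This also holds trivially for $k=0$. If round $t$ belongs to batch $k$, then $t\le(k+1)+\nu^2(k+1)^4/\kappa$. Therefore
$$(k+1)^{-2}\le4/t^2+\nu\sqrt{2/(\kappa t)},$$
which proves the rate.

Finally, $\sum_k\omega_k^2<\infty$ almost surely, and $L_k$ is bounded below by (13). Summing the descent inequality gives $\sum_k[L_k]_+^{3/2}<\infty$. Hence $\mathrm{NashConv}(x_k)\to0$. $\square$

### A.10 Proof of Lemma 6

For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$ [17]. Here $p-1=1/(1+\log d)$, and
$$\|z\|_p\le\|z\|_1\le d^{1/q}\|z\|_p\le e\|z\|_p .$$
By orthogonality of martingale differences, the mean $\bar\xi$ of a player's $m$ noise vectors satisfies $\mathbb E|\bar\xi|^2\le d\sigma^2/m$.

On a simplex, $\|\cdot\|=\|\cdot\|_1$ and $\|\cdot\|_*=\|\cdot\|_\infty$. This proves (a).

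In sequence form, $\|r\|_p\le Qr_\emptyset=Q\|r\|$ on $K$, which gives $\theta=\frac12$. The cone $K$ consists of the nonnegative solutions of the homogeneous flow constraints.

For each sequence $s$, choose $x^{(s)}\in X$ with $x^{(s)}_s=1$. Given $z$ in the span of $X$, let $r'=\sum_s[-z_s]_+x^{(s)}$. Both $r'$ and $z+r'$ lie in $K$, so
$$\|z\|\le z_\emptyset+2\sum_s[-z_s]_+\le2\|z\|_1\le2e\|z\|_p .$$
The function $\phi$ is $(p-1)/(2Q^2)$-strongly convex for $\|\cdot\|_p$, which gives the stated $\kappa$.

For the noise bound, we may assume that each player has a dummy first move, so that $u_\emptyset=0$. Let $\pi$ be the behaviour strategy used to play $x_k$, and let $v$ be its counterfactual values. The player recovers her payoff vector from
$$u_{(I,a)}=v(I,a)-\sum_{J:\ \mathrm{par}(J)=(I,a)}\ \sum_b\pi(b\mid J)\,v(J,b).$$

An error $\bar\xi$ in $v$ thus changes $\langle x,u\rangle$, for $x\in X$, by $\sum_{J,b}(x_{(J,b)}-x'_{(J,b)})\bar\xi_{(J,b)}$. Here $x'_{(J,b)}=x_{\mathrm{par}(J)}\pi(b\mid J)$, except that $x'=0$ at the initial information set. Both $x$ and $x'$ have entries in $[0,1]$ with sum at most $Q$, so $|x-x'|^2\le2Q$. The Cauchy–Schwarz inequality gives $\nu^2=2Qd\sigma^2$. $\square$
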